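# Universal Equilibrium Learning for Strongly Monotone Online Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which moving generalized Nash equilibria can be learned from function values when the players are not told how the equilibrium moves. The games are strongly monotone, are fixed before play, and have time-varying coupled constraints with bounded multipliers. The players know the regularity constants, share a random seed, and receive one-point feedback with bounded delay. One distributed algorithm is shown to have sublinear regrets and constraint violation for every equilibrium path of zero block complexity, which is an entropy rate for individual sequences. This covers all paths of sublinear variation and all quasi-periodic paths. When the path is a stationary process, the algorithm learns whenever any algorithm can, including a centralized one that knows the law of the path. Without stationarity, games separate from optimization. For one player without delay, a set of paths is learnable if and only if its members have sublinear description length under a common code. For two players sharing one fixed linear constraint, this condition is necessary but not sufficient. The universal guarantees are asymptotic, and no computational efficiency is claimed.

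## I. Introduction

Games in which selfish players share a limited resource arise in power markets, communication networks and traffic. A standard solution is the variational generalized Nash equilibrium (GNE), at which all players face the same resource prices. In a fixed strongly monotone game, equilibria can be learned from payoffs alone [2], [3].

In an online game, costs and constraints change between rounds. Distributed algorithms for this setting appear in [4]–[6], and payoff-based tracking without coupled constraints is analyzed in [7]. Meng, Li and Chen [1] combined time-varying coupled constraints, one-point feedback and a delay $\tau$. They state regret and violation bounds of order $T^{13/14}\sqrt{(\tau+1)(1+\Phi)}$, where $\Phi$ is the variation of the equilibrium path.

Such bounds require slow motion. The numerical example of [1] does not meet this requirement: its reported equilibrium is a clipped sinusoid, whose variation is linear in $T$. This raises two questions. Which paths can be learned? Must the players know in advance what kind of path they face?

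The closest earlier work is by Min and Russo [8]. They bound the regret of a single Bayesian agent, who knows the law of the environment, by the entropy rate of the optimal actions. Dynamical models are exploited in online optimization in [9]. Universal prediction [10], [11] needs no model, but it observes the sequence, or a noisy copy, for free. The goal of learning whenever learning is possible comes from Hanneke [12]. In a game with bandit feedback, information has to be bought by moving away from equilibrium. The amount needed is unknown, and there is no common cost by which to judge success.

The contributions are as follows.

1. A distributed algorithm without a path model is constructed. Its long-run mean squared tracking error is $O(\sqrt\kappa)$, where $\kappa$ is the block complexity of the path (Theorem 2). If any algorithm tracks a stationary random path with error $e$ in a decoupled quadratic test game, then this algorithm has long-run error $O(e^{1/7})$ in every admissible game with that path (Corollary 2).
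2. For one player without delay, the learnable sets of paths are exactly the compressible ones (Theorem 3). For two players with one fixed linear constraint, some compressible set cannot be learned, even centrally (Theorem 4).
3. As a building block, a known set of paths is shown to be uniformly learnable exactly when its metric entropy is sublinear (Theorem 1). For sinusoidal paths such as that of [1], with unknown parameters and fixed delay, regrets and violation are $O(T^{3/4}\log^{1/4}T)$.

Section II gives the model. Section III treats known sets of paths, Section IV unknown paths, and Section V the separation. Sections VI and VII contain examples and conclusions. The lemmas are proved in the Appendix. No result of [1] is used.

*Notations.* Norms are Euclidean, and $\mathbb B^n$ is the closed unit ball. The componentwise positive part is $[\cdot]_+$. The symbol $\mathbf E_t$ denotes expectation given the history before round $t$. The constant $C$ may change between lines. It depends only on $N,n,r,R,B,\mu$ below and, in Section IV, also on $\tau$.

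## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N$ players with joint strategy set $X=X_1\times\cdots\times X_N\subset\mathbb R^n$. In round $t$, player $i$ has cost $f_{i,t}(x)$, and the coupled constraint is
$$g_t(x):=\sum_i g_{i,t}(x_i)\le\mathbf 0_m.$$
Let $F_t=\operatorname{col}(\nabla_1f_{1,t},\dots,\nabla_Nf_{N,t})$.

**Assumption 1.** $X$ is compact and convex, and $r\mathbb B^n\subseteq X\subseteq R\mathbb B^n$ with $0<r\le1\le R$.

**Assumption 2.** Each $f_{i,t}$ is continuous, is differentiable in $x_i$, and satisfies $|f_{i,t}|\le B$. On $X$, the map $F_t$ is bounded by $B$, $B$-Lipschitz and $\mu$-strongly monotone. The components of $g_t$ are convex, and $g_t$ is $B$-Lipschitz.

**Assumption 3.** The variational GNE $x_t^*$ exists and has a multiplier $\lambda_t^*\ge0$ with $\|\lambda_t^*\|\le B$. That is, $g_t(x_t^*)\le0$ and
$$\langle F_t(x_t^*),x-x_t^*\rangle+\langle\lambda_t^*,g_t(x)\rangle\ge0\qquad(x\in X).\tag{1}$$

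Slater's condition with a margin uniform in $t$ yields such a bound. We normalize $B\ge8R^2$ and $0<\mu\le1/2$, so that the quadratic games in our lower bounds are allowed. An online game satisfying Assumptions 1–3 is *admissible*, and $x^*=(x_t^*)_{t\ge1}$ is its *path*. Nothing is assumed about the variation of costs, constraints or multipliers.

**Assumption 4.** The online game is fixed before play. The players know $X$ and all constants, share a random seed independent of the game, and communicate over a connected undirected graph of diameter $D$. Player $i$ receives the time-stamped values $f_{i,t}(x_t)$ and $g_{i,t}(x_{i,t})$ at most $\tau_0$ rounds late. A message crosses an edge in at most $\tau_1$ rounds.

Put $\tau=\tau_0+2D\tau_1$. By summing and broadcasting along a breadth-first tree, all players know $g_t(x_t)$ by the end of round $t+\tau$. Our lower bounds allow more: an algorithm may see all past feedback of all players without delay.

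The function $P_t(x)=\|[g_t(x)]_+\|$ is convex and $B$-Lipschitz, and $P_t(x_t^*)=0$. By (1) and strong monotonicity,
$$\langle F_t(x),x-x_t^*\rangle+BP_t(x)\ge\mu\|x-x_t^*\|^2.\tag{2}$$

The regrets and violation of [1], and the tracking error, are
$$Reg_i(T)=\sum_{t\le T}\big(f_{i,t}(x_{i,t},x^*_{-i,t})-f_{i,t}(x_t^*)\big),$$
$$R_g(T)=\Big\|\Big[\sum_{t\le T}g_t(x_t)\Big]_+\Big\|,\qquad \mathcal E_T=\sum_{t\le T}\|x_t-x_t^*\|^2.$$
Lipschitz continuity and the Cauchy–Schwarz inequality give
$$|Reg_i(T)|\le B\sqrt{T\mathcal E_T},\qquad R_g(T)\le\sum_{t\le T}P_t(x_t)\le B\sqrt{T\mathcal E_T}.\tag{3}$$

An algorithm *learns* $\theta\in X^{\mathbb N}$ if $\mathbf E\mathcal E_T=o(T)$ in every admissible game with path $\theta$. By (3), its expected regrets and violation are then sublinear. A set of paths is *learnable* if one algorithm learns all its members. It is *uniformly learnable* if the $o(T)$ bound is also uniform over these games.

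### B. Complexity of Paths

Let $d_T(\theta,w)=T^{-1}\sum_{t\le T}\|\theta_t-w_t\|$, and let $\mathcal B_T(\theta,\epsilon)\subseteq X^T$ be the corresponding closed ball. Three notions are used.

*Metric entropy.* $H_T(\mathcal U,\epsilon)$ is the logarithm of the least number of such balls, centered in $X^T$, that cover the length-$T$ prefixes of $\mathcal U$.

*Block complexity.* Cut $\theta$ into consecutive blocks $\theta^{(1)},\theta^{(2)},\dots$ of length $L$. For a finite nonempty $W\subset X^L$, put
$$\Delta(\theta;L,W)=\limsup_{b\to\infty}\frac1b\sum_{a\le b}d_L(\theta^{(a)},W),\qquad \rho(L,W)=\sqrt{\frac{1+\log|W|}{L}},$$
$$\kappa(\theta)=\inf_{L,W}\{\Delta(\theta;L,W)+\rho(L,W)\}.$$
This is a variant of Ziv's distortion-rate function of an individual sequence [13].

*Compressibility.* A *code* is a sequence of probability measures $\nu_T$ on $X^T$. It *compresses* $\theta$ if
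$$-\log\nu_T(\mathcal B_T(\theta,\epsilon))=o(T)\quad\text{for every }\epsilon>0.$$
A set is *compressible* if one code compresses all its members. No common rate is required.

We also use the exponential-weights inequality, which follows from Hoeffding's lemma and Jensen's inequality [14, Ch. 2]. Suppose that each function $G_t$ has range of length at most $\Gamma$, and let $p_t\propto\exp(\eta\sum_{s<t}G_s)\,\nu$. For every $T$ and every set $S$ with $\nu(S)>0$,
$$\sum_{t\le T}\Big(\int G_t\,d\nu(\cdot\mid S)-\int G_t\,dp_t\Big)\le\frac{-\log\nu(S)}\eta+\frac{\eta T\Gamma^2}8.\tag{4}$$

### C. Gradient Approximation

We apply the one-point estimator of [15] to the costs and to the exact penalty $P_t$. Since $P_t$ is nonsmooth, it is sampled at several radii.

Fix $0<\delta\le r/2$. Set $c_0=1+R/r$, $a=Bc_0$, $K=\lceil\log_2(r/\delta)\rceil$ and $s_k=2^{-k}\delta$. Define
$$\psi_0(p)=[p-2as_0]_+,\qquad \psi_k(p)=\min\{[p-2as_k]_+,\,7as_k\}\quad(1\le k\le K).$$

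A *probe at $z\in X$ with radius $\delta$* is drawn from the common seed. With probability $2/3$ it is idle: the action is $x=z$ and the estimate is $v=0$. Otherwise it is active at some scale $k$. The unconditional probabilities of the scales are $q_0=1/6$ and $q_k=1/(6K)$ for $1\le k\le K$. With $u$ uniform on the unit sphere of $\mathbb R^n$, an active probe sets
$$x=(1-s_k/r)z+s_ku,\qquad v_i=\frac n{q_ks_k}\Big(\mathbf 1_{\{k=0\}}f_{i,t}(x)+2B\psi_k(P_t(x))\Big)u_i.$$
Player $i$ needs only $z_i$, its own cost value and $g_t(x)$.

**Lemma 1.** Let $C_1=84nB^2c_0$. A probe satisfies $x\in X$, $\|x-z\|\le c_0\delta$ and $\|v\|\le C_1/\delta$. Its mean $\bar v_t(z)=\mathbf Ev$ satisfies
$$\|\bar v_t(z)\|\le C,\qquad\langle\bar v_t(z),z-x_t^*\rangle\ge\frac\mu2\|z-x_t^*\|^2-C\delta^2.\tag{5}$$

*Proof:* See Appendix A. ∎

## III. Distributed Bandit Feedback with a Known Set of Paths

This section turns a distribution on paths into an algorithm, and an algorithm into a distribution on paths.

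**Algorithm 1 (Averaging over paths).** The inputs are a horizon $T$, a radius $\delta$ and a probability measure $\nu$ on $X^T$. Player $i$ uses only its marginal $\nu^i$. Put $\eta=\mu\delta^2/(8C_1^2)$. In round $t$:

1. Player $i$ computes $z_{i,t}=\int w_{i,t}\,p_{i,t}(dw_i)$, where
$$p_{i,t}(dw_i)\propto\exp\Big(-\eta\sum_{s<t,\ s\equiv t\ (\mathrm{mod}\ \tau+1)}\Psi_{i,s}(w_i)\Big)\nu^i(dw_i).$$
2. The players make a probe at $z_t$ with radius $\delta$.
3. When the feedback arrives, player $i$ forms
$$\Psi_{i,t}(w_i)=\langle v_{i,t},w_{i,t}-z_{i,t}\rangle+\frac\mu8\|w_{i,t}-z_{i,t}\|^2.$$

Quadratic surrogates of this type come from [16] and were used with one-point feedback in [17]. Interleaving $\tau+1$ copies follows [18] and [1].

**Lemma 2.** Under Assumptions 1–4, for every $\epsilon\ge0$, both $\mathbf E\sum_{t\le T}\|z_t-x_t^*\|^2$ and $\mathbf E\mathcal E_T$ are at most
$$C\Big(T\delta^2+T\epsilon+\frac{\tau+1}{\delta^2}\log\frac1{\nu(\mathcal B_T(x^*,\epsilon))}\Big).$$

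*Proof:* See Appendix B. ∎

For the converse, define the *test game* of a path $\theta$ by
$$f_{i,t}(x)=\tfrac12\|x_i-\theta_{i,t}\|^2+\xi_{i,t},\qquad g_{i,t}\equiv-\mathbf 1_m,$$
where the $\xi_{i,t}$ are independent and uniform on $[0,1]$. Every realization is admissible, has path $\theta$, and satisfies $\mathcal E_T=2\sum_iReg_i(T)$. Lower bounds from test games therefore apply to regret as well. For a given algorithm, let $e_T(\theta)=\mathbf E\mathcal E_T/T$ in this game.

**Lemma 3.** For every algorithm, every $T$ and every $\gamma\in(0,1/2]$, there is a probability measure $Q_{T,\gamma}$ on $X^T$ such that, for all $\theta$,
$$-\log Q_{T,\gamma}\big(\mathcal B_T(\theta,2\sqrt{e_T(\theta)})\big)\le T\Big(4N\gamma+e_T(\theta)\log\frac{2R^2}\gamma\Big)+2.$$

*Proof:* See Appendix C. ∎

Write $\Xi(e)=e\,(4N+\log(2R^2/e))$.

**Theorem 1.** Under Assumptions 1–4, let $\mathcal U$ be any nonempty set of paths.

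1. For every $T$ and $\epsilon>0$, Algorithm 1 can be tuned so that all admissible games with path in $\mathcal U$ satisfy
$$\mathbf E\mathcal E_T\le C\Big(T\epsilon+\sqrt{(\tau+1)T(1+H_T(\mathcal U,\epsilon))}\Big).$$
2. If some algorithm has $\mathbf E\mathcal E_T\le eT$ in all these games, with $0<e\le1/2$, then $H_T(\mathcal U,4\sqrt e)\le T\Xi(e)+2$.
3. $\mathcal U$ is uniformly learnable if and only if $H_T(\mathcal U,\epsilon)=o(T)$ for every $\epsilon>0$.

*Proof:* For 1), let $\nu$ be uniform on the centers of a smallest cover. Apply Lemma 2 with $\delta^2=\sqrt{(\tau+1)(1+H_T)/T}$. If this exceeds $r^2/4$, the trivial bound $4R^2T$ suffices.

For 2), apply Lemma 3 with $\gamma=e$. Each ball of radius $2\sqrt e$ centered in $\mathcal U$ has mass at least $\exp(-T\Xi(e)-2)$. Centers at mutual distances greater than $4\sqrt e$ have disjoint balls, and a maximal family of such centers gives a cover.

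Necessity in 3) follows from 2), because $\Xi(e)\to0$ as $e\to0$. For sufficiency, choose $\epsilon_T\to0$ with $H_{2T}(\mathcal U,\epsilon_T)=o(T)$. Restart Algorithm 1 on each dyadic interval $(T,2T]$, using the restriction of the corresponding cover. ∎

## IV. Distributed Bandit Feedback with an Unknown Path

In Lemma 2, $\delta$ must tend to zero, but $\delta^2$ must dominate the description length per round. That quantity is unknown and may decay arbitrarily slowly. The players therefore choose among protocols by occasionally comparing two of them. Monotonicity supplies the comparison: they probe at the midpoint of the two predictions. Learning from an antisymmetric comparison matrix is an idea from dueling bandits [20].

Fix a countable dense subset of $X$. List all pairs $(L_j,W_j)$ whose words have entries in this subset, in an order with $L_j\le j$. The infimum defining $\kappa$ is unchanged if it is restricted to this list. Put $\rho_j=\rho(L_j,W_j)$ and $\delta_j^2=\min\{\rho_j,r^2/4\}$.

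*Protocol $j$* is Algorithm 1 with the uniform measure on $W_j$ and radius $\delta_j$, restarted every $L_j$ rounds.

Let $M_\ell=(\ell+2\tau)!$, $T_1=0$, and $T_\ell=\ell^{10}M_\ell$ for $\ell\ge2$. *Stage $\ell$* is the interval $(T_\ell,T_{\ell+1}]$, divided into *frames* of length $M_\ell$. For $j\le\ell$, each frame consists of whole blocks of length $L_j$.

**Algorithm 2 (Universal learning by audits).** In frame $b$ of stage $\ell$, put
$$p_b(j)\propto\exp\Big(\ell^{-7}\sum_{b'}G_{b'}(j)\Big),\qquad 1\le j\le\ell,$$
where $b'$ ranges over the earlier frames of this stage with the parity of $b$. Draw $j\sim p_b$.

1. With probability $1-1/\ell$, run protocol $j$ and set $G_b\equiv0$.
2. Otherwise, *audit*. Draw $j'$ uniformly from $\{1,\dots,\ell\}$. Run one copy of protocol $j$ and one of protocol $j'$, with predictions $z_t$ and $z_t'$. Add a third probe at $(z_t+z_t')/2$, with radius $r/(2\ell)$ and estimate $v_t$. In each round, a fair three-sided coin makes exactly one of the three probes active, and its action is played. Compute
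$$\hat S_b=\delta_j^2-\delta_{j'}^2+\frac1{M_\ell}\sum_{t\in b}\langle v_t,z_t-z_t'\rangle.$$
Set $G_b(j')=\ell^2\hat S_b$, and set the other entries of $G_b$ to zero.

Each player computes its own part of the inner product, so an audit needs one additional scalar network sum. Since $M_\ell\ge2\tau$, this sum is available before frame $b+2$.

Let $e_b(j)$ be the expected average of $\|z_t-x_t^*\|^2$ over frame $b$ under protocol $j$. Let $S_b(j,j')$ be the expectation of $\hat S_b$ in an audit of $(j,j')$. Both are deterministic, because the game is fixed and protocols start afresh in every frame.

**Lemma 4.** Under Assumptions 1–4, $S_b(j,j')=-S_b(j',j)$ and
$$S_b(j,j')\ge\frac\mu8e_b(j)+\delta_j^2-\delta_{j'}^2-C\sqrt{e_b(j')}-C\ell^{-2}.$$

*Proof:* See Appendix D. ∎

**Theorem 2.** Under Assumptions 1–4, Algorithm 2 satisfies
$$\limsup_{T\to\infty}\frac{\mathbf E\mathcal E_T}T\le C\sqrt{\kappa(x^*)}$$
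in every admissible game.

*Proof:* Fix $j_0$, and consider the first $b_0$ frames of a stage $\ell\ge j_0$. Lemma 1 gives $|G_b|\le C\ell^3$. Applying (4) to each parity yields
$$\sum_{b\le b_0}\big(G_b(j_0)-\langle p_b,G_b\rangle\big)\le2\ell^8+Cb_0/\ell.$$
Given the past, the mean of $G_b(j')$ is $\sum_jp_b(j)S_b(j,j')$. Antisymmetry therefore gives $\mathbf E\langle p_b,G_b\rangle=0$. By Lemma 4,
$$\sum_{b\le b_0}\mathbf E\sum_jp_b(j)\Big(\frac\mu8e_b(j)+\delta_j^2\Big)\le2\ell^8+C\sum_{b\le b_0}\Big(\sqrt{e_b(j_0)}+\delta_{j_0}^2+\frac1\ell\Big).\tag{6}$$
The expected average of $\|x_t-x_t^*\|^2$ over frame $b$ is at most
$$\frac{4R^2}\ell+\mathbf E\sum_jp_b(j)\big(2e_b(j)+2c_0^2\delta_j^2\big).$$

Multiply (6) by $M_\ell$ and sum over stages. If $T$ lies in stage $\ell\ge2$, the first terms on the right of (6) and the unfinished frame contribute at most $C\ell^9M_\ell\le CT/\ell$ in total. The terms $1/\ell$ and the stages before $j_0$ contribute $o(T)$. Writing $|b|$ for the length of a frame, we obtain
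$$\mathbf E\mathcal E_T\le C\sum_b|b|\Big(\sqrt{e_b(j_0)}+\delta_{j_0}^2\Big)+o(T),$$
where the sum covers the frames completed by time $T$ from stage $j_0$ on.

Let $D_b$ be the average distance to $W_{j_0}$ of the blocks of $x^*$ in frame $b$. Lemma 2, applied to each block, gives $e_b(j_0)\le C(\rho_{j_0}+D_b)$. This bound is trivial when $\rho_{j_0}>r^2/4$. Also $\delta_{j_0}^2\le\sqrt{\rho_{j_0}}$. Jensen's inequality now gives
$$\limsup_T\mathbf E\mathcal E_T/T\le C\sqrt{\rho_{j_0}+\Delta(x^*;L_{j_0},W_{j_0})}.$$
Take the infimum over $j_0$. ∎

**Corollary 1.** Under Assumptions 1–4, Algorithm 2 learns every path with $\kappa=0$. These include all paths of sublinear variation and all paths $\theta_t=\phi(t\omega)$ with $\phi$ continuous on a finite-dimensional torus.

*Proof:* For sublinear variation, let $W$ consist of the constant words with values in an $\epsilon$-net of $X$. A block is within $\epsilon$ plus its own variation of $W$, so $\Delta\le\epsilon$.

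In the second case, each block has the form $(\phi(y+\omega),\dots,\phi(y+L\omega))$. By uniform continuity, a finite net of values of $y$ gives $\Delta\le\epsilon$.

In both cases $|W|$ is bounded independently of $L$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

**Corollary 2.** Let $\theta$ be a stationary process in $X$. Let $e^*$ be the infimum of $\liminf_T\mathbf Ee_T(\theta)$ over all algorithms, including centralized ones that know the law of $\theta$. Under Assumptions 1–4, in every random admissible game whose path has this law, Algorithm 2 satisfies
$$\limsup_T\mathbf E\mathcal E_T/T\le C(e^*)^{1/7}.$$
In particular, if any algorithm has sublinear expected regrets in all these games, then so does Algorithm 2.

*Proof:* We may assume $e^*<1/2$. Fix $e\in(e^*,1/2]$. Some algorithm has $\mathbf Ee_L(\theta)\le e$ for arbitrarily large $L$. Put
$$Z(\theta)=4Ne+e_L(\theta)\log(2R^2/e),\qquad\beta=\Xi(e)^{2/3}.$$
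Markov's inequality gives $\mathbf P(Z>\beta)\le\Xi(e)^{1/3}$.

Form $W$ from $\lceil L\exp(L\beta+2)\rceil$ independent samples of $Q_{L,e}$. If $Z(\theta)\le\beta$, Lemma 3 shows that $W$ misses $\mathcal B_L(\theta,2\sqrt{e_L(\theta)})$ with probability at most $\exp(-L)$. Hence some realization of $W$ satisfies
$$\mathbf Ed_L(\theta,W)\le2\sqrt e+2R\big(\Xi(e)^{1/3}+\exp(-L)\big).$$
By Birkhoff's theorem for the $L$-step shift, the left side equals $\mathbf E\Delta(\theta;L,W)$. Moreover $\limsup_L\rho(L,W)\le\sqrt\beta$. Thus $\mathbf E\kappa(\theta)\le C\Xi(e)^{1/3}$.

Theorem 2, the reverse Fatou lemma and Jensen's inequality bound the long-run error by $C\Xi(e)^{1/6}\le Ce^{1/7}$. Let $e\downarrow e^*$. ∎

## V. Compressible Paths: One Player and Two Players

A path can have a short description although its blocks look random. Whether all such paths can be learned depends on the number of players.

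### A. One Player

Let $N=1$ and $\tau=0$. The player observes the value of $h_t=f_{1,t}+BP_t+B$ at its action. This function is nonnegative, uniformly bounded and uniformly Lipschitz. By (1) and strong convexity,
$$h_t(x)\ge h_t(x_t^*)+\frac\mu2\|x-x_t^*\|^2.\tag{7}$$
The value $h_t(x_t^*)$ is unknown and arbitrary, so the error is not observed. It can nevertheless be detected with a vanishing amount of exploration.

Fix $\epsilon\in(0,1]$, and let $U$ be uniform on $X$. There is $\beta=\beta(\epsilon)$ such that
$$\|z-x_t^*\|>\epsilon\ \Longrightarrow\ \mathbf E\exp(-\beta h_t(U))\ge\frac2\epsilon\exp(-\beta h_t(z)).\tag{8}$$
To see this, take $s$ to be a small constant multiple of $\epsilon^2$. The set $x_t^*+s(X-x_t^*)$ has relative volume $s^n$, and on it $h_t\le h_t(x_t^*)+\mu\epsilon^2/4$. By (7), it suffices that $s^n\exp(\beta\mu\epsilon^2/4)\ge2/\epsilon$.

Let $c_\epsilon\in(0,1]$ be a lower bound and $A_\epsilon\ge1$ a Lipschitz constant for $\exp(-\beta h_t)$, both valid for all admissible games.

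Fix a horizon $T$ and a probability measure $\nu$ on $X^T$, and put $\gamma=T^{-1/4}/3$. Given a prediction $z_t$, the player makes an active probe with probability $1/3$, plays a uniform point with probability $\gamma$, and otherwise plays $z_t$. Set
$$\hat\omega_t=\frac{\mathbf 1_{\{\text{plays }z_t\}}}{2/3-\gamma}\exp(-\beta h_t(x_t)),\qquad \hat\omega_t'=\frac{\mathbf 1_{\{\text{plays uniformly}\}}}\gamma\exp(-\beta h_t(x_t)).$$

The *$\epsilon$-monitor* forecasts the player's errors without seeing them, in the spirit of defensive forecasting [21]. With $\eta_\epsilon=c_\epsilon\epsilon^3/5$, it computes
$$\chi_t(w)=\mathbf 1_{\{\|z_t-w_t\|>2\epsilon\}},\qquad p_t(dw)\propto\exp\Big(\eta_\epsilon\sum_{s<t}\phi_s\chi_s(w)\Big)\nu(dw),$$
$$\bar\chi_t=\int\chi_t\,dp_t,\qquad I_t=\mathbf 1_{\{\bar\chi_t\ge\epsilon\}},$$
$$\phi_t=c_\epsilon(1-I_t)-\frac2\epsilon\hat\omega_tI_t,\qquad Y_t=\frac{I_t(\hat\omega_t'-\hat\omega_t)}{A_\epsilon}.$$
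Note that $|\phi_t|\le6/\epsilon$ and $|Y_t|\le3T^{1/4}$.

**Lemma 5.** Suppose that $\nu(\mathcal B_T(x^*,\zeta))\ge\exp(-\zeta T)$. Then $\mathbf E_tY_t\le\|z_t-x_t^*\|$. Moreover, for every stopping time $\sigma\le T$,
$$\mathbf E\sum_{t\le\sigma}\|z_t-x_t^*\|\le C\epsilon T+C_\epsilon\zeta T+\frac{2RA_\epsilon}{c_\epsilon}\mathbf E\sum_{t\le\sigma}Y_t,$$
where $C_\epsilon$ may also depend on $\epsilon$.

*Proof:* See Appendix E. ∎

**Algorithm 3 (Exploration on demand).** Let $J=\lfloor\log_2T\rfloor$. Run the monitors for $\epsilon=1,1/2,\dots,1/J$ throughout, without restarts. Pass through phases $j=J,J-1,\dots,1$.

1. In phase $j$, predictions and probes come from a fresh copy of Algorithm 1. It uses radius $r4^{-j}$ and the marginal of $\nu$ on the remaining rounds.
2. Phase $j\ge2$ ends as soon as some monitor's sum of $Y_t$ within the phase exceeds $2^{-j}T$. Phase 1 lasts until time $T$.

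**Theorem 3.** Under Assumptions 1–4, every learnable set of paths is compressible. If $N=1$ and $\tau=0$, every compressible set is learnable.

*Proof:* If an algorithm learns $\theta$, dominated convergence over the offsets gives $e_T(\theta)\to0$. Put $\nu_T=\sum_{j\ge1}2^{-j}Q_{T,2^{-j}}$. For every $\epsilon>0$ and every $j$, Lemma 3 gives
$$\limsup_T\,-T^{-1}\log\nu_T(\mathcal B_T(\theta,\epsilon))\le4N2^{-j}.$$
This code therefore compresses every path that the algorithm learns.

For the converse, run Algorithm 3 on each dyadic interval $(T,2T]$ with the corresponding marginal of $\nu_{2T}$. Relabel its rounds $1,\dots,T$. If the code compresses $x^*$, the hypothesis of Lemma 5 holds with some $\zeta=\zeta_T\to0$. It suffices to prove that the expected error on this interval is $o(T)$.

Fix $\epsilon$ with $1/\epsilon\in\mathbb N$, fix $j_0\ge2$, and let $T$ be large. Let $\sigma$ be the last round of phase $j_0+1$, or $T$ if that phase is not completed. The stopping rule implies that the $\epsilon$-monitor satisfies
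$$\sum_{t\le\sigma}Y_t\le2^{-j_0}T+3JT^{1/4}.$$
By Lemma 5,
$$\mathbf E\sum_{t\le\sigma}\|z_t-x_t^*\|\le C\epsilon T+C_\epsilon2^{-j_0}T+o(T).\tag{9}$$

Let $Z$ be the sum of $\|z_t-x_t^*\|$ over phase $j_0$. Condition on the history up to $\sigma$, and extend this copy of Algorithm 1 to time $T$. Uniform points are played only when its probe is idle, so they do not affect its predictions. Lemma 2 bounds its expected squared error by
$$CT\big(16^{-j_0}+\zeta+16^{j_0}\zeta\big).$$
Hence $\mathbf EZ\le C4^{-j_0}T+o(T)$.

For every monitor, the conditional means of $Y_t$ over phase $j_0$ sum to at most $Z$. By Doob's inequality, the largest martingale deviation over all intervals and all $J$ monitors has expectation $O(JT^{3/4})=o(T)$. Markov's inequality shows that the stopping rule ends phase $j_0$ with probability at most $C2^{-j_0}+o(1)$. On that event, the later rounds add at most $2RT$ to $\sum_t\|x_t-x_t^*\|$.

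In phases $j\ge j_0$ we have $\mathbf E_t\|x_t-z_t\|\le c_04^{-j_0}+2R\gamma$. Combining these estimates with (9) gives
$$\limsup_T\frac1T\mathbf E\sum_{t\le T}\|x_t-x_t^*\|\le C\epsilon+C_\epsilon2^{-j_0}.$$
Let $j_0\to\infty$ and then $\epsilon\to0$. Since distances are at most $2R$, this proves $\mathbf E\mathcal E_T=o(T)$. ∎

### B. Two Players

**Theorem 4.** Let $N=2$ and $X=[-1,1]^2$, and let the constraint be $x_1+x_2\le0$ in every round. There is a compressible set $\mathcal V$ with the following property. For every algorithm, even a centralized one without delay, some admissible quadratic game with path in $\mathcal V$ has
$$\limsup_T\frac1T\mathbf E\big[Reg_1(T)+Reg_2(T)+R_g(T)\big]>0.$$
In particular, $\mathcal V$ is not learnable.

*Proof:* *Step 1: two games with the same feedback.* Let
$$f_{i,t}(x)=\tfrac12x_i^2-x_i-\tfrac12(A_tx)_i+\xi_{i,t},\qquad g_{i,t}(x_i)=x_i,$$
where the $\xi_t$ are independent and uniform on $[-1,1]^2$. The matrix $A_t$ is a rotation or a reflection:
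$$\begin{pmatrix}\cos\varphi_t&-\sin\varphi_t\\ \sin\varphi_t&\cos\varphi_t\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}\cos\varphi_t&\sin\varphi_t\\ \sin\varphi_t&-\cos\varphi_t\end{pmatrix}.$$
These games are admissible, and $\nabla_if_{i,t}=x_i-1-\frac12(A_t)_{ii}$.

- A rotation gives $x_t^*=0$ and $\lambda_t^*=1+\frac12\cos\varphi_t$.
- A reflection gives $x_t^*=\frac12\cos\varphi_t\,(1,-1)$ and $\lambda_t^*=1$.

If $\varphi_t$ is uniform, then in both cases $A_tx$ is uniform on the circle of radius $\|x\|$. With independent uniform angles, the law of the actions therefore does not depend on which rounds use reflections. Call this law $\mathbf P_0$.

A direct calculation gives
$$Reg_1(T)+Reg_2(T)=\tfrac12\mathcal E_T-\sum_{t\le T}\lambda_t^*g_t(x_t).$$
Below, every rotation uses a fresh uniform angle, so $\mathbf E[\lambda_t^*\mid x_t]=1$. Consequently
$$\mathbf E\mathcal E_T\le2\mathbf E\big[Reg_1(T)+Reg_2(T)+R_g(T)\big].\tag{10}$$

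*Step 2: the code.* For a prime $q$ and $T\ge2q$, put $d=\lfloor T/q\rfloor\ge2$. We use the Gilbert–Varshamov construction. Let $k$ be least with $q^k>\binom Tdq^d$. Choose $T$ vectors in $\mathbb F_q^k$ greedily, each outside the span of any $d-1$ or fewer earlier ones. Their inner products with a uniform vector form a uniform word $c$ of a linear code $\mathcal C_{T,q}$. Any $d$ coordinates of $c$ are independent and uniform, and
$$\log|\mathcal C_{T,q}|\le\log\Big(\tbinom Tdq^{d+1}\Big)\le\frac Tq\log(6q^3).\tag{11}$$

Define a random path $w$ with $w_1=0$, independently on the dyadic intervals $(T,2T]$. On each interval, choose a label uniformly from $0$ and the primes at most $T/2$. Label $0$ gives $w_t=0$. Label $q$ gives
$$w_{T+s}=\tfrac12\cos(2\pi c_s/q)\,(1,-1),$$
with $c$ uniform in $\mathcal C_{T,q}$. The laws of the prefixes of $w$ form a code. Let $\mathcal V$ be the set of paths that it compresses. This set contains the zero path and does not depend on the algorithm.

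Suppose that the theorem fails for some algorithm. Apply (10) and the reverse Fatou lemma to the game with rotations only. This gives
$$\mathbf E_0\sum_{t\le T}\|x_t\|^2=o(T),\tag{12}$$
where $\mathbf E_0$ denotes expectation under $\mathbf P_0$.

*Step 3: the algorithm reads few angles.* Given the action $x$, the informative part of the feedback is $\xi_t-\frac12A_tx$. It is uniform on a translate of $[-1,1]^2$. Every such translate contains
$$[-1+\|x\|/2,\ 1-\|x\|/2]^2.$$
The feedback can thus be generated as follows. With probability $(1-\|x\|/2)^2\ge1-\|x\|$, sample from this common square. Otherwise *read* $\varphi_t$ and sample from the rest of the translate.

With independent angles, (12) shows that the expected number of reads in $(T,2T]$ is $o(T)$. Let $q_j$ be the $j$th prime. Choose increasing powers of two $T_j\ge2q_j$ such that, by Markov's inequality, more than $\lfloor T_j/q_j\rfloor$ reads occur in $(T_j,2T_j]$ with probability at most $2^{-j-1}$.

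*Step 4: the hard game.* On $(T_j,2T_j]$, use reflections with
$$\varphi_{T_j+s}=2\pi(c_s+u_s)/q_j.$$
Here $c$ is uniform in $\mathcal C_{T_j,q_j}$, the $u_s$ are uniform on $[0,1]$, and all these choices are independent. In all other rounds, use rotations with fresh angles.

Every realization has its path in $\mathcal V$. Indeed, on the $j$th interval the path is within $O(1/q_j)$ of the path of its codeword. By (11), the negative logarithm of the probability of the approximating prefix of length $T$ is at most
$$O(\log^2T)+\sum_{T_j<T}\frac{T_j}{q_j}\log(6q_j^3)=o(T).$$
Our supposition, (10) and the reverse Fatou lemma therefore give $\mathbf E\mathcal E_T=o(T)$ in this random game.

The history depends on a codeword only through the coordinates that have been read. Hence each of the first $\lfloor T_j/q_j\rfloor$ angles read in interval $j$ is uniform given the past. We can couple this game with the game that uses independent angles until some interval exceeds its allowance of reads. By Step 3, the law of the actions is within total variation distance $1/2$ of $\mathbf P_0$.

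By (12), $\sum_{t\le2T_j}\|x_t\|^2\le T_j/32$ with probability at least $1/2-o(1)$. On interval $j$, the variables $\|x_t^*\|^2=\frac12\cos^2\varphi_t$ are pairwise independent with mean $1/4$. Their sum is at least $T_j/8$ with probability $1-o(1)$. Since $\|x-x^*\|^2\ge\frac12\|x^*\|^2-\|x\|^2$, we get $\mathcal E_{2T_j}\ge T_j/32$ with probability at least $1/2-o(1)$. This contradicts $\mathbf E\mathcal E_T=o(T)$. ∎

**Remark 1.** The games in Theorem 4 are potential games with a strongly convex potential. They differ from the one-player problem because the value of the potential is not observed. Limits on model selection are known for contextual bandits [22], where they concern the attainable rates. Theorems 3 and 4 separate games from optimization at the level of sublinear regret.

## VI. Examples

*Sinusoids.* The equilibrium reported for the Cournot game of [1] has coordinates $a_i+b_i\sin(t/12)$, clipped to an interval. Translate the intervals to meet Assumption 1. Let $\mathcal U$ contain all clipped paths $a_i+b_i\sin(\omega_it+\varphi_i)$ with bounded, unknown parameters. A parameter grid with spacing of order $T^{-2}$ gives $H_T(\mathcal U,1/T)=O(\log T)$. Theorem 1 and (3) give expected regrets and violation
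$$O\big((\tau+1)^{1/4}T^{3/4}\log^{1/4}T\big).$$
By Corollary 1, Algorithm 2 learns these paths without knowing that they are sinusoids.

*Chaos.* Let $n=1$, and let $\mathcal U$ consist of the paths $\theta_t=r\cos(2^t\varphi)$. If each game were revealed after play, the rule $\theta_{t+1}=2\theta_t^2/r-r$ would predict the path exactly. Now take $\varphi=2\pi\sum_{j\ge1}b_j8^{-j}$ with $b_j\in\{0,4\}$. Then $\theta_{3j}\ge0.9r$ or $\theta_{3j}\le-0.9r$, according to $b_{j+1}$. Exponentially many sign patterns differ pairwise in a fixed fraction of positions, so $H_T(\mathcal U,\epsilon)$ grows linearly for small $\epsilon$. By Theorem 1, this set is not uniformly learnable with bandit feedback.

## VII. Conclusion

Under Assumptions 1–4, one distributed algorithm learns every stationary equilibrium path that can be learned at all, without a model of the path. For arbitrary paths, compressibility characterizes what one player without delay can learn, but it is insufficient for two players who share a constraint. Three problems remain open: to characterize all learnable sets for $N\ge2$, to find the best exponent in Corollary 2, and to obtain computationally efficient universal algorithms.

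## Appendix

### A. Proof of Lemma 1

An active probe plays a convex combination of $z$ and $ru$. Hence $x\in X$ and $\|x-z\|\le c_0s_k$. At scale $0$, $\|v\|\le6n(B+4RB^2)/\delta$. At the other scales, $\|v\|\le84nKB^2c_0$. Since $K\le1/\delta$, both bounds are at most $C_1/\delta$.

Drop the index $t$. Let $y_k$ be uniform in the ball with center $(1-s_k/r)z$ and radius $s_k$. The divergence theorem gives
$$\bar v(z)=\mathbf EF(y_0)+2B\sum_{k=0}^K\mathbf E\big[\iota_k\nabla P(y_k)\big],$$
where $\iota_0=\mathbf 1_{\{P(y_0)>2as_0\}}$ and $\iota_k=\mathbf 1_{\{2as_k<P(y_k)<9as_k\}}$ for $k\ge1$. By mollification, the theorem applies to the Lipschitz functions $\psi_k\circ P$, and blockwise to the costs. The chain rule holds almost everywhere, because the positive level sets of $P$ are null.

We have $\|y_k-z\|\le c_0s_k$, so $|P(y_k)-P(z)|\le as_k$. For $k\ge1$, $\iota_k\ne0$ requires $as_k<P(z)<10as_k$, which holds for at most four values of $k$. Thus $\|\bar v(z)\|\le B+10B^2$.

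Convexity and $P(x^*)=0$ give
$$\langle\nabla P(y_k),z-x^*\rangle\ge P(y_k)-as_k.$$
Every scale therefore contributes a nonnegative amount in the direction $z-x^*$. If $P(z)\ge4as_K$, take the least $k$ with $4as_k\le P(z)$. Then $\iota_k=1$ surely, and this scale contributes at least $P(z)-2as_k\ge P(z)/2$. In every case,
$$\sum_k\mathbf E\big[\iota_k\langle\nabla P(y_k),z-x^*\rangle\big]\ge P(z)/2-2as_K.$$
Also $\|\mathbf EF(y_0)-F(z)\|\le a\delta$ and $s_K\le\delta^2/r$. By (2),
$$\langle\bar v(z),z-x^*\rangle\ge\mu\|z-x^*\|^2-a\delta\|z-x^*\|-4Ba\delta^2/r.$$
Young's inequality gives (5). ∎

### B. Proof of Lemma 2

Put $y=\eta\langle v_{i,t},w_{i,t}-z_{i,t}\rangle$. By Lemma 1, $|y|\le1/2$ and $y^2\le\eta\frac\mu8\|w_{i,t}-z_{i,t}\|^2$. Hence
$$\exp(-\eta\Psi_{i,t})\le\exp(-y-y^2)\le1-y.$$
The mean of $y$ under $p_{i,t}$ is zero. For each player and each residue class $\mathcal R$ modulo $\tau+1$, induction therefore gives
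$$\int\exp\Big(-\eta\sum_{t\in\mathcal R}\Psi_{i,t}(w_i)\Big)\nu(dw)\le1.$$

Let $S=\mathcal B_T(x^*,\epsilon)$ and $H=-\log\nu(S)$, which we may assume finite. Restrict the integral to $S$, apply Jensen's inequality, and sum over players and classes. With $w\sim\nu(\cdot\mid S)$ independent of the play,
$$\mathbf E\sum_t\langle v_t,z_t-w_t\rangle\le\frac{N(\tau+1)H}\eta+\frac\mu8\mathbf E\sum_t\|z_t-w_t\|^2.$$
By (5), the left side is at least
$$\frac\mu2\mathbf E\sum_t\|z_t-x_t^*\|^2-CT\delta^2-CT\epsilon.$$
On the right, use $\|z_t-w_t\|^2\le2\|z_t-x_t^*\|^2+4R\|w_t-x_t^*\|$. Rearranging proves the bound for $z_t$. The bound for $\mathcal E_T$ follows from $\|x_t-z_t\|\le c_0\delta$. ∎

### C. Proof of Lemma 3

We compare with a reference environment, as is usual in interactive lower bounds [19]. Run the algorithm on artificial, independent cost values. Give each value density $1-\gamma$ on $[0,1]$ and density $\gamma/(2R^2)$ on $(1,1+2R^2]$. Let $Q=Q_{T,\gamma}$ be the resulting law of the actions. It does not depend on $\theta$.

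In the test game, player $i$'s value is uniform on $[y,y+1]$, where $y=\frac12\|x_{i,t}-\theta_{i,t}\|^2\le2R^2$. Its Kullback–Leibler divergence from the artificial law is at most $2\gamma+y\log(2R^2/\gamma)$. By the chain rule and data processing, the true law $P_\theta$ of the actions satisfies
$$\mathrm{KL}(P_\theta\|Q)\le2N\gamma T+\tfrac12Te_T(\theta)\log(2R^2/\gamma).$$

Since $\mathbf Ed_T(x,\theta)\le\sqrt{e_T(\theta)}$, the ball $S=\mathcal B_T(\theta,2\sqrt{e_T(\theta)})$ has $P_\theta(S)\ge1/2$. Data processing for the indicator of $S$ gives
$$\mathrm{KL}(P_\theta\|Q)\ge-\tfrac12\log Q(S)-\log2.$$
The two inequalities prove the lemma. ∎

### D. Proof of Lemma 4

In an audit, each probe is active with probability $1/3$ given the past. An idle probe ignores the feedback. Each copy of a protocol therefore has the same law of predictions as when it runs alone.

Exchanging the first two faces of the coin exchanges the two copies and leaves the midpoint unchanged. This reverses the sign of $\hat S_b$ and proves antisymmetry.

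Let $y=(z+z')/2$, so that $z-z'=2(y-x_t^*)+2(x_t^*-z')$. By (5),
$$\langle\bar v_t(y),z-z'\rangle\ge\mu\|y-x_t^*\|^2-C\ell^{-2}-C\|z'-x_t^*\|.$$
Also $\|z-x_t^*\|^2\le8\|y-x_t^*\|^2+4R\|z'-x_t^*\|$. Average over the frame, take expectations, and apply the Cauchy–Schwarz inequality to the terms $\|z_t'-x_t^*\|$. ∎

### E. Proof of Lemma 5

Write $\omega_t=\mathbf E_t\hat\omega_t=\exp(-\beta h_t(z_t))$ and $\omega_t'=\mathbf E_t\hat\omega_t'=\mathbf E\exp(-\beta h_t(U))$. By (7), $\omega_t'\le\exp(-\beta h_t(x_t^*))$. Hence $\omega_t'-\omega_t\le A_\epsilon\|z_t-x_t^*\|$, which proves the first claim.

Next, suppose that $\|w_t-x_t^*\|\le\epsilon$. We claim that
$$\mathbf E_t\big[A_\epsilon Y_t+\phi_t(\chi_t(w)-\bar\chi_t)\big]\ge c_\epsilon(\chi_t(w)-\epsilon).\tag{13}$$
If $I_t=0$, the left side equals $c_\epsilon(\chi_t(w)-\bar\chi_t)$, and $\bar\chi_t<\epsilon$. If $I_t=1$, then (8) gives $\omega_t'\ge(2/\epsilon)\omega_t\chi_t(w)$. The left side is then at least
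$$\omega_t(2\bar\chi_t/\epsilon-1)\ge\omega_t\ge c_\epsilon.$$
This proves (13). In a round with $\|w_t-x_t^*\|>\epsilon$, inequality (13) holds after subtracting $4/\epsilon$ from its right side. For $w\in S:=\mathcal B_T(x^*,\zeta)$, there are at most $\zeta T/\epsilon$ such rounds.

Let $w\sim\nu(\cdot\mid S)$ be independent of the play. Applying (4) pathwise at time $\sigma$ gives
$$\mathbf E\sum_{t\le\sigma}\phi_t(\chi_t(w)-\bar\chi_t)\le\zeta T/\eta_\epsilon+c_\epsilon\epsilon T.$$
Sum (13) up to $\sigma$ and use optional stopping:
$$c_\epsilon\mathbf E\sum_{t\le\sigma}\chi_t(w)\le2c_\epsilon\epsilon T+C_\epsilon\zeta T+A_\epsilon\mathbf E\sum_{t\le\sigma}Y_t.$$
The lemma follows from $\|z_t-x_t^*\|\le2\epsilon+2R\chi_t(w)+\|w_t-x_t^*\|$. ∎

## References

[1] M. Meng, X. Li, and J. Chen, "Decentralized Nash equilibria learning for online game with bandit feedback," arXiv:2204.09467, 2022.

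[2] M. Bravo, D. Leslie, and P. Mertikopoulos, "Bandit learning in concave N-person games," *NeurIPS*, 2018.

[3] T. Tatarenko and M. Kamgarpour, "Convergence rate of payoff-based generalized Nash equilibrium learning," arXiv:2411.08595, 2024.

[4] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

[6] B. Liu, G. Wen, X. Fang, T. Huang, and G. Chen, "Distributed online generalized Nash equilibrium learning in multi-cluster games: A delay-tolerant algorithm," arXiv:2407.03578, 2024.

[7] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Learning in time-varying games," arXiv:1809.03066, 2018.

[8] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

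[9] E. C. Hall and R. M. Willett, "Online convex optimization in dynamic environments," *IEEE J. Sel. Topics Signal Process.*, vol. 9, 2015.

[10] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[11] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[12] S. Hanneke, "Learning whenever learning is possible: Universal learning under general stochastic processes," *J. Mach. Learn. Res.*, vol. 22, 2021.

[13] J. Ziv, "Distortion-rate theory for individual sequences," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[15] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," *SODA*, 2005.

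[16] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," *NeurIPS*, 2016.

[17] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

[18] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[19] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," *NeurIPS*, 2024.

[20] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," *COLT*, 2015.

[21] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[22] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," *NeurIPS*, 2021.
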